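\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Copt}{C^{\mathrm{opt}}}
\newcommand{\Cthr}{C^{\mathrm{thr}}}
\newcommand{\Cpost}{C^{\mathrm{post}}}

\title{On the Worst-Case Value of Reports in Symmetric Data Privacy Markets: Monotone Evolution, Threshold Stopping, and a Three-Quarters Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the data privacy market of Zhang and Zhu, a buyer uses the data of $n$ owners for $T$ periods at a common level of differential privacy. The levels she chooses shape the owners' later preferences, and in each period every owner reports his preference and decides whether to leave. We determine, up to absolute constants, how far their design regime can be improved in the worst case, and how far it improves on a market that asks for no reports. We assume symmetric owners, finitely many privacy levels, stochastically monotone preference dynamics, ex-ante individual rationality, and a buyer who loses the data of owners who leave. No market then saves more than an $O(T^{3/4}/\sqrt n)$ fraction of the total stakes over a fixed privacy schedule with posted exit prices. For $n\ge8$ and $T\ge21$, we construct environments in which reports save an $\Omega(\min\{1,T^{3/4}/\sqrt n\})$ fraction. We construct others in which this fraction is lost by every market with history-independent stopping thresholds. The critical horizon is therefore $n^{2/3}$. With at most $d\ge4$ preference values and $m\ge2$ privacy levels, the worst-case saving over posted prices is of order $\min\{1,(T\min\{\sqrt T,d,\ln m\}/n)^{1/2}\}$.
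\end{abstract}

\section{Introduction}

Personal data are seldom used only once, and people's concern for privacy responds to how their data have been used. A buyer who selects a privacy parameter $\epsilon$ today thus affects both today's compensation and the price of privacy tomorrow.

Zhang and Zhu \cite{ZZ} model this situation as a dynamic mechanism design problem. Each owner's preference follows a Markov process driven by the past privacy levels. The buyer collects reports in every period, sets one level for all owners, and pays them. An owner may leave at the end of any period. Under a first-order stochastic dominance assumption, \cite{ZZ} reduces the design to two objects: a privacy allocation rule, and for each owner a stopping threshold that depends only on the date.

Two questions follow. How much can the buyer gain by going beyond this regime? And how much does the regime gain over a fixed schedule of privacy levels, which needs no reports at all?

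For a fixed horizon and many owners, the law of large numbers suggests that both gains are small. The reports reveal only fluctuations of order $n^{-1/2}$ around a known distribution. Because the dynamics are endogenous, however, the buyer can use her privacy level to preserve favorable fluctuations and erase unfavorable ones. The answer depends on how fast these small gains accumulate. Adding the errors period by period gives a bound of $T/\sqrt n$, while independent errors would suggest $\sqrt{T/n}$. We show that the true worst-case rate is $T^{3/4}/\sqrt n$.

All our results concern symmetric owners, a finite set of privacy levels, ex-ante individual rationality, and a buyer who loses the data of departed owners. Costs are compared as fractions of the total stakes, defined in Section \ref{sec:prelim}. Our contributions are as follows.
\begin{itemize}
\item[1.] We prove a lower bound on the cost of every market. Under stochastic dominance, a fixed schedule with posted exit prices is within $38\,T^{3/4}/\sqrt n$ of optimal (Theorem \ref{thm:upper}). No smoothness or mixing is assumed, and the bound does not depend on the number of preference values or privacy levels.
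\item[2.] We construct environments in which reports attain this rate, capped at a constant. They do so although every fixed schedule leaves the distribution of preferences unchanged. The bounds are also tight in the numbers of preference values and privacy levels (Theorem \ref{thm:reports}). When $T/n^{2/3}\to\infty$, posted prices can miss almost the whole surplus (Corollary \ref{cor:critical}).
\item[3.] We construct environments in which every market with history-independent thresholds is suboptimal at the same rate, whatever its allocation and payment rules (Theorem \ref{thm:threshold}). With the first result, this gives the exact order by which the regime of \cite{ZZ} can be improved in our setting.
\end{itemize}
The constructions satisfy the full-support and dominance assumptions of \cite{ZZ}. They are worst-case examples, in which preferences respond very differently to nearby privacy levels.

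\subsection*{Organization}
Section \ref{sec:related} discusses earlier work. Sections \ref{sec:prelim} and \ref{sec:model} describe the losses and the market. Section \ref{sec:upper} bounds the possible savings, and Section \ref{sec:lower} shows that the bound is attained. Section \ref{sec:conclusion} concludes. The proofs are in the appendices, and Table \ref{tab:notation} lists the notation.

\section{Related Work}\label{sec:related}

Ghosh and Roth \cite{GR} introduced auctions for differential privacy, and their loss function is the one used in \cite{ZZ} and here. Pavan, Segal, and Toikka \cite{PST} developed the envelope approach to mechanisms with evolving types. Kruse and Strack \cite{KS} showed, under a single-crossing condition, that posted prices implement the threshold stopping rules of one agent. Zhang and Zhu \cite{ZZexit,ZZ} combined reporting with stopping. These works characterize incentive compatibility, whereas we compare the costs of classes of markets as the population and the horizon grow. Our payment rules are standard: we use posted prices and the team mechanism of Athey and Segal \cite{AS}.

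The underlying planning problem is to control many Markov chains with one common action. Gast, Gaujal, and Le Boudec \cite{GGL} prove that such problems converge to a deterministic limit. Arabneydi and Aghdam \cite{AA} obtain an $O(n^{-1/2})$ gap for finite-state teams, with constants built up recursively over the horizon. Motte and Pham \cite{MP} give rates for discounted problems with Lipschitz dynamics. These models allow interactions that ours excludes, but they do not identify the sharp dependence on the horizon. Palmer \cite{Pal} studies the role of observations under a global control, and Colcombet, Fijalkow, and Ohlmann \cite{CFO} study almost-sure reachability. We know of no earlier appearance of the rate $T^{3/4}/\sqrt n$ for monotone chains, as either an upper or a lower bound.

Our proofs borrow three ideas. Rectifying fluctuations with a common switch is the principle of the feedback ratchet of Cao, Dinis, and Parrondo \cite{CDP}. Bounding the gain from adaptivity by the information used is familiar in physics \cite{FC} and statistics \cite{RZ}, and the $\ln m$ term of Theorem \ref{thm:upper} is a routine bound of this kind. Finally, our one-period estimate is a form of the $n^{-2/3}$ risk bound for isotonic regression \cite{Zhang}, which we prove by the offset symmetrization of Liang, Rakhlin, and Sridharan \cite{LRS}. The new steps are a convex potential that carries this fast rate through a dynamic program with exit, and the matching constructions.

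\section{Preliminaries}\label{sec:prelim}

An algorithm is $\epsilon$-differentially private if changing one data point multiplies the probability of any set of outputs by at most $\exp(\epsilon)$ \cite{DMNS}. We call $\epsilon$ the \emph{privacy level}. As in \cite{GR,ZZ}, an owner with preference $v\ge0$ loses
\[
\ell(v,\epsilon)\equiv v[\exp(\epsilon)-1]
\]
when his data are used at level $\epsilon$. The buyer's utility loss on his data is $L\exp(-\epsilon)$ if they are used and $L$ if they are unavailable. Her benefit from his presence and the resulting \emph{net social loss} are
\[
b(\epsilon)\equiv L[1-\exp(-\epsilon)],\qquad u(v,\epsilon)\equiv\ell(v,\epsilon)-b(\epsilon).
\]

There are $n$ owners and periods $t=1,\dots,T$. Levels lie in a finite set $\mathcal E\subset[0,\infty)$. Period-$t$ preferences lie in $V_t\subset[0,\infty)$, which is a finite set or a compact interval. We let $m$ and $d$ be upper bounds on $|\mathcal E|$ and $\max_t|V_t|$, with $\infty$ meaning no restriction. The \emph{stakes} per owner are
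\[
R\equiv\sum_{t=1}^T\ \max_{v\in V_t,\,\epsilon\in\mathcal E}|u(v,\epsilon)|,
\]
and the total stakes are $nR$.

\section{Dynamic Market Model}\label{sec:model}

\subsection{Preference Dynamics}

Let $N_t$ be the set of owners present in period $t$, with $N_1=\{1,\dots,n\}$, and write $\epsilon^t=(\epsilon_1,\dots,\epsilon_t)$. The initial preferences $v_{i,1}$ are independent with law $K_1$. Given the past, the preferences $v_{i,t+1}$, $i\in N_{t+1}$, are independent with laws $K_{t+1}(\cdot\,|\,v_{i,t},\epsilon^t)$. In the language of \cite{ZZ}, the kernel is the instrumental component of the preference and the fresh randomness is the intrinsic component. We call these data an \emph{environment}. The next two assumptions are those of \cite{ZZ}.

\begin{assumption}[Full support]\label{as:support}
Every $K_t$ has a strictly positive density on $V_t$, with respect to counting measure if $V_t$ is finite and Lebesgue measure otherwise.
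\end{assumption}

\begin{assumption}[Stochastic dominance]\label{as:fosd}
For all $t$, $\epsilon^t$, and bounded nondecreasing $f$, the function $v\mapsto\int f\,dK_{t+1}(\cdot\,|\,v,\epsilon^t)$ is nondecreasing.
\end{assumption}

\subsection{The Buyer's Design Problem}

In period $t$, each present owner sends a report and announces whether he will leave at the end of the period. The buyer sets $\epsilon_t$ by a rule $\sigma_t$. Her payment $p_{i,t}$ is $\beta_{i,t}$ if owner $i$ stays and $\theta_{i,t}+\rho_i(t)$ if he leaves. The rules $\sigma_t,\beta_{i,t},\theta_{i,t}$ depend on the current reports and the public history, while the posted price $\rho_i(t)$ depends only on the date. Payments may have either sign. Everyone has left by the end of period $T$.

A \emph{market} consists of these rules and a recommended stopping rule for each owner. It is \emph{dynamically incentive compatible} (DIC) if, after every history, no owner gains by any joint deviation from truthful reporting and recommended stopping when the others comply. It is \emph{individually rational} (IR) if each ex-ante payoff
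\[
J_i\equiv\E\sum_{t:\,i\in N_t}[p_{i,t}-\ell(v_{i,t},\epsilon_t)]
\]
is nonnegative. The buyer minimizes her expected payments plus utility loss. After subtracting the constant $nLT$, this cost is
\[
C\equiv\E\sum_{t}\sum_{i\in N_t}[p_{i,t}-b(\epsilon_t)].
\]

\begin{definition}
A market is a \emph{threshold market} if owner $i$ leaves at the first $t$ with $v_{i,t}\in\mathcal X_{i,t}$, where each $\mathcal X_{i,t}$ is a fixed, possibly empty, upper set of $V_t$. It is a \emph{posted market} if the levels follow a fixed schedule $e\in\mathcal E^T$ and $\beta=\theta=0$. We write $\Copt$, $\Cthr$, and $\Cpost$ for the infimum of $C$ over DIC and IR markets that are arbitrary, threshold, and posted, respectively.
\end{definition}

Threshold markets include the design regime of \cite{ZZ}, in which $\mathcal X_{i,t}=\{v\ge\kappa_i(t)\}$. Posted markets make no use of reports.

\begin{remark}
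Besides taking the owners symmetric and $\mathcal E$ finite, we depart from \cite{ZZ} in two ways. First, \cite{ZZ} does not charge the buyer for the data of departed owners. We do, since otherwise she could send everyone away after one period and keep the benefit of the data for free. Second, our owners optimize over all stopping times with correct beliefs, whereas those of \cite{ZZ} believe that no other owner will leave early. Every market we construct remains DIC and IR under that belief.
\end{remark}

\subsection{Policies and Their Implementation}

A \emph{policy} chooses $\epsilon_t$ and $N_{t+1}\subseteq N_t$ as functions of an independent random seed and the preferences realized up to period $t$. Let $\mathcal F_t$ denote this information. The \emph{social cost} of a policy is
\[
S\equiv\E\tilde S,\qquad \tilde S\equiv\sum_t\sum_{i\in N_t}u(v_{i,t},\epsilon_t).
\]
Every market induces a policy, and IR gives
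\begin{equation}\label{eq:IR}
C=S+\sum_iJ_i\ \ge\ S.
\end{equation}

For a schedule $e\in\mathcal E^T$, write $K^e_{t+1}f(v)=\int f\,dK_{t+1}(\cdot\,|\,v,e^t)$ and define
\begin{equation}\label{eq:bellman}
W_T^e(v)\equiv u(v,e_T),\qquad W_t^e(v)\equiv u(v,e_t)+\min\{0,K^e_{t+1}W^e_{t+1}(v)\}.
\end{equation}
Then $w(e)\equiv\int W_1^e\,dK_1$ is the least social cost of one owner under $e$, over all stopping times.

\begin{lemma}\label{lem:posted}
Under Assumption \ref{as:fosd}, every $W_t^e$ is nondecreasing, and
\[
\Copt\le\Cthr\le\Cpost=n\min_e w(e).
\]
\end{lemma}

\begin{lemma}\label{lem:team}
In every environment there is a DIC and IR threshold market in which nobody leaves before period $T$ and whose cost is the least social cost of a policy with no early exit.
\end{lemma}

\begin{proof}[Proofs]
See Appendix \ref{app:implement}.
\end{proof}

\section{A Lower Bound on the Cost of Every Market}\label{sec:upper}

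Our bounds are expressed through the rate
\[
\omega(n,T,d,m)\equiv\min\left\{1,\ \frac{T^{3/4}}{\sqrt n},\ \sqrt{\frac{Td}{n}},\ \sqrt{\frac{T\ln m}{n}}\right\}.
\]

Consider a buyer who revises her schedule after seeing one new round of preferences. With a linear objective, she can gain order $\sqrt n$ from a single revision. With a slightly convex objective, optimized over mixtures of schedules, she gains much less. For $0<\lambda\le1/2$, let
\[
\phi(y)\equiv y+\lambda y^2.
\]
This function is convex and nondecreasing on $[-1,1]$.

\begin{lemma}\label{lem:onestep}
Let $X_1,\dots,X_{n'}$, $n'\le n$, be independent random variables in $V\subset\mathbb R$, and let $y_1,\dots,y_{n'}$ be constants. Let $\mathcal W$ be the convex hull of finitely many nondecreasing functions $W:V\to[-1,1]$ with $|y_i+W|\le1$ for all $i$. Put $h(W)=\sum_i\phi(y_i+W(X_i))$. If $|V|\le d$, then
\[
\min_{W\in\mathcal W}\E h(W)-\E\min_{W\in\mathcal W}h(W)\ \le\ \Xi\equiv\min\{37(n/\lambda)^{1/3},\ 10d/\lambda\}.
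\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:onestep}.
\end{proof}

Take $R=1$. Applying $\phi$ to each owner's lifetime loss distorts the objective by at most $n\lambda$. This distortion is paid once, whereas $\Xi$ is paid in every period. Balancing $n\lambda$ against $T\Xi$ gives the following theorem.

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{as:fosd} holds. Every policy has social cost at least $\Cpost-38\,nR\,\omega(n,T,d,m)$. Consequently,
\[
(\Cpost-\Cthr)+(\Cthr-\Copt)\ \le\ 38\,nR\,\omega(n,T,d,m).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The passage from policies to markets uses only \eqref{eq:IR}. The same bound on the buyer's cost therefore holds for the approximately incentive compatible markets of \cite{ZZ}, with any slack, provided they are IR under the owners' actual behavior.

\section{Environments That Attain the Bound}\label{sec:lower}

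We describe each example by a \emph{template}. In a template, $L=2$ and the privacy levels are distinct labels that all have the numerical value $\ln2$. Thus $u(v,\epsilon)=v-1$. The kernels have densities, which may vanish.

The \emph{$\eta$-version} of a template gives the labels distinct values in $[\ln2,\ln2+\eta]$ and replaces each $K_t$ by $(1-\eta)K_t+\eta\,\mathrm{Unif}(V_t)$. This is an environment satisfying Assumption \ref{as:support}, and it inherits Assumption \ref{as:fosd} from the template. Under any policy, the two processes can be coupled to agree with probability at least $1-nT\eta$. Hence the stakes and the social costs differ by $O(\eta)$, uniformly over policies, with a constant depending only on $n$, $T$, and the largest preference. It is therefore enough to compare social costs in the template and then take $\eta$ small.

\subsection{The Value of Reports}\label{sec:gates}

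Fix an even integer $k\ge2$ and $q\in(0,1/2]$. Divide $[0,1]$ into $k$ equal \emph{cells}. For $1\le j<k$, \emph{gate} $j$ is the interval $[(j-q)/k,(j+q)/k)$. Its left half lies in cell $j$ and its right half in cell $j+1$. The endpoints of the cells and gates cut $[0,1]$ into at most $3k-2$ \emph{strips}.

\begin{definition}[Gate template]
Initial preferences are uniform on $[0,1]$. There is one privacy level for each set $\mathcal G$ of gates, and this level is said to open the gates in $\mathcal G$.
\begin{itemize}
\item After an odd period, a preference in an open gate is redrawn uniformly from that gate. Any other preference is redrawn uniformly from its strip.
\item After an even period, each preference is redrawn uniformly from its cell.
\end{itemize}
\end{definition}

Each transition redraws within the blocks of a partition into intervals. It therefore satisfies Assumption \ref{as:fosd} and preserves the uniform law. Since $u\le0$, early exit does not help, and
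\begin{equation}\label{eq:flat}
w(e)=-T/2\qquad\text{for every schedule }e.
\end{equation}
Replacing each preference by the midpoint of its strip gives a finite template with at most $3k-2$ values. The strip process and the mean preferences are unchanged, so all calculations below apply to both templates.

The \emph{ratchet policy} keeps all owners. In each odd period it opens exactly those gates whose right half contains more owners than their left half. Each open gate then carries owners toward lower preferences on average.

Call periods $2r+1$ and $2r+2$ \emph{round} $r$. Let $n_j$ be the number of owners in cell $j$ at the start of a round, and put
\[
\nu\equiv\frac nk,\qquad \Delta\equiv\frac12-\frac1n\sum_{j=1}^kn_j\,\frac{j-1/2}{k}.
\]
Given the owners' cells, their preferences are independent and uniform within those cells. The counts in the left and right halves of gate $j$ are thus independent variables $A_j\sim\mathrm{Bin}(n_j,q)$ and $B_j\sim\mathrm{Bin}(n_{j+1},q)$. As functions of the cell counts, define
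\[
\psi_j\equiv\E(B_j-A_j)^+,\qquad \Phi\equiv\sum_{j<k}\psi_j.
\]
Opening gate $j$ moves a net $(B_j-A_j)/2$ owners to the left in expectation, and each such move raises $\Delta$ by $1/(nk)$. With subscripts denoting rounds,
\begin{equation}\label{eq:drift}
\E\Delta_0=0,\qquad \E\Delta_{r+1}=\E\Delta_r+\frac{\E\Phi_r}{2nk}.
\end{equation}
The next lemma shows that no configuration can stall the ratchet before it has lowered the mean preference.

\begin{lemma}\label{lem:flux}
Suppose $q\nu\ge2$, and let $\Delta^*\equiv\frac1{200}\min\{1,\sqrt{k^3/(qn)}\}$. For every vector of cell counts, $\Phi\ge2q\nu(\Delta^*-\Delta)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:reports}.
\end{proof}

The mean preference thus falls by order $\Delta^*$ within $k^2/q$ rounds. Taking $q=1/2$ and $k$ near $\sqrt T$ produces the exponent $3/4$. Fewer and narrower gates cover the cases of small $d$ or $m$.

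\begin{theorem}\label{thm:reports}
There is an absolute constant $c>0$ with the following property. For all $n\ge8$, $T\ge4$, $4\le d\le\infty$, and $2\le m\le\infty$, some environment with at most $d$ preference values and $m$ privacy levels satisfies Assumptions \ref{as:support} and \ref{as:fosd} and has
\[
\Cpost-\Cthr\ \ge\ c\,nR\,\omega(n,T,d,m).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:reports}.
\end{proof}

Four preference values and two privacy levels already give the rate $\min\{1,\sqrt{T/n}\}$. For $T\le n^{2/3}$, the full rate uses $2^{\Theta(\sqrt T)}$ levels, and Theorem \ref{thm:upper} shows that this many are needed. Beyond that horizon, reports can account for almost the whole surplus.

\begin{corollary}\label{cor:critical}
Let $n\to\infty$ and $T=T(n)$, and consider environments satisfying Assumptions \ref{as:support} and \ref{as:fosd}.
\begin{itemize}
\item[(i)] If $T/n^{2/3}\to0$, then $\Cpost-\Copt=o(nR)$ uniformly over these environments.
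\item[(ii)] If $T/n^{2/3}\to\infty$, there are such environments with $\Cpost/(nR)\to0$ and $\Cthr/(nR)\to-1$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix \ref{app:critical}.
\end{proof}

\subsection{The Cost of History-Independent Thresholds}

Theorem \ref{thm:upper} shows that threshold markets are within $38\,nR\,\omega$ of optimal. To show that this is tight, we append to the gate template a final phase with one important exit decision. The right threshold for that decision depends on the entire sequence of earlier privacy levels. A buyer who fixes the thresholds in advance has then, in effect, fixed her schedule.

\begin{theorem}\label{thm:threshold}
There is an absolute constant $c'>0$ with the following property. For all $n\ge8$, $T\ge21$, and $2\le m\le\infty$, some environment with interval preference sets and at most $m$ privacy levels satisfies Assumptions \ref{as:support} and \ref{as:fosd} and has
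\[
\Cthr-\Copt\ \ge\ c'\,nR\,\omega(n,T,\infty,m).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:threshold}.
\end{proof}

Owners in the cheaper market still leave when their preferences cross a threshold, but the threshold depends on the public history. The restriction in \cite{ZZ} to threshold functions of the date alone therefore involves a loss of generality.

\begin{remark}
The rate $T^{3/4}/\sqrt n$ needs both dominance and symmetry. Without either, a constant fraction of the stakes can be saved when $T=2$. Without dominance, let preferences be uniform on $\{1/M,2/M,\dots,1\}$ and let the levels apply the permutations of this set. The buyer can bring every second-period preference down to at most $n/M$, while every fixed schedule leaves the mean above $1/2$. Without symmetry, let preferences be uniform on $\{0,1\}$ and let each level redraw the preferences of a specified set of owners. Redrawing those equal to $1$ lowers the mean from $1/2$ to $1/4$. The payments of Lemma \ref{lem:team} use neither assumption, so a market realizes these savings.
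\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have compared posted, threshold, and unrestricted markets for data privacy, with symmetric owners, monotone dynamics, finitely many privacy levels, and ex-ante participation. In the worst case, each of the two gaps between these classes is of order $\min\{1,T^{3/4}/\sqrt n\}$ of the total stakes. A buyer who uses the data far fewer than $n^{2/3}$ times can therefore give up reports at little cost. The bounds on social cost are also tight bounds on the value of feedback in controlling monotone Markov chains by a common action. We have not determined the rates under interim participation constraints, or for kernels that vary slowly with the privacy level.

\begin{table}[ht]
\centering
\caption{Summary of notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n$, $T$ & numbers of owners and periods\\
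$d$, $m$ & bounds on the numbers of preference values and privacy levels\\
$u$, $R$, $S$ & net social loss, stakes per owner, social cost\\
$W_t^e$, $w(e)$ & single-owner stopping values under schedule $e$\\
$\Copt$, $\Cthr$, $\Cpost$ & optimal costs of the three classes of markets\\
$k$, $q$, $\nu$ & number of cells, gate width parameter, mean cell count\\
$\Delta$, $\Phi$ & reduction of the mean preference, twice the expected leftward flow\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Proofs of Lemmas \ref{lem:posted} and \ref{lem:team}}\label{app:implement}

\paragraph{Lemma \ref{lem:posted}.}
Since $u$ is nondecreasing in $v$, monotonicity follows from \eqref{eq:bellman} by backward induction. By \eqref{eq:IR}, an IR posted market with schedule $e$ costs at least $nw(e)$.

Conversely, post the prices $\rho_i(t)=w(e)+\sum_{s\le t}b(e_s)$. An owner who leaves at $\tau$ receives the payoff $w(e)-\sum_{s\le\tau}u(v_{i,s},e_s)$. His reports are irrelevant, and it is optimal for him to leave at the first $t<T$ with $K^e_{t+1}W^e_{t+1}(v_{i,t})>0$, or at $T$ if there is none. This is a threshold rule, his expected payoff is zero, and the buyer's cost is $nw(e)$. \qed

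\paragraph{Lemma \ref{lem:team}.}
We use team payments \cite{AS}. For each set $N$ of owners, minimizing the social cost with no exit is a finite-horizon Markov decision problem with state $((v_{i,t})_{i\in N},\epsilon^{t-1})$ and finitely many actions. Backward induction gives a rule that is optimal from every state. Let $\sigma_t$ apply this rule, for $N=N_t$, to the reports $\hat v_{j,t}$. Whether he stays or leaves, pay each present owner $i$
\[
nR+b(\epsilon_t)-\sum_{j\in N_t\setminus\{i\}}u(\hat v_{j,t},\epsilon_t).
\]
If the others are truthful, his period payoff is $nR-\sum_{j\in N_t}u(v_{j,t},\epsilon_t)\ge0$. Leaving early is therefore never better than staying. If he stays, each of his reporting strategies induces a policy for the decision problem, and his payoff is a constant minus its cost. Truthful reporting is thus optimal after every history. Finally, charge a constant in period 1 so that $J_i=0$. Then $C=S$ by \eqref{eq:IR}. \qed

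\section{Proof of Lemma \ref{lem:onestep}}\label{app:onestep}

Let $W^*$ minimize $\E h$ over $\mathcal W$. Define
\[
\xi_i=\phi'(y_i+W^*(X_i))\in[0,2],\qquad Z(f)=\sum_i\big(\xi_if(X_i)-\E[\xi_if(X_i)]\big),
\]
and let $Q(I)$ be the number of indices $i$ with $X_i\in I$. For $W\in\mathcal W$, put $g=W^*-W$. As $\mathcal W$ is convex, the first-order condition at $W^*$ gives $\E\sum_i\xi_ig(X_i)\le0$. As $\phi$ is quadratic,
\begin{equation}\label{eq:offset}
h(W^*)-h(W)=\sum_i\big[\xi_ig(X_i)-\lambda g(X_i)^2\big]\le Z(g)-\lambda\sum_ig(X_i)^2.
\end{equation}
It remains to bound the expected supremum of the right-hand side over $W$.

\paragraph{Step 1: nested intervals.}
Let $\mathcal I$ be a deterministic family of intervals that is totally ordered by inclusion and contains $\emptyset$. We claim that for $0<\gamma\le2$ and either sign,
\begin{equation}\label{eq:chain}
\E\sup_{I\in\mathcal I}\{\pm Z(\one_I)-\gamma Q(I)\}\le18/\gamma.
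\end{equation}
(For the families used below, monotone convergence reduces the suprema to countable ones, so they are measurable.)

Put $\zeta_i=\pm\xi_i-\gamma/2$, so that $|\zeta_i|\le3$. The expression in braces equals
\[
\sum_i\big(\zeta_i\one_I(X_i)-\E[\zeta_i\one_I(X_i)]\big)-\frac\gamma2\big(Q(I)+\E Q(I)\big).
\]
By Jensen's inequality, replacing both expectations with their values on an independent copy $(X_i')$ can only increase the expected supremum. Exchanging $X_i$ and $X_i'$ then reverses the sign of the $i$th difference and leaves the sum of the two counts unchanged. Hence, with independent uniform signs $s_i$, the left-hand side of \eqref{eq:chain} is at most
\[
2\,\E\sup_{I\in\mathcal I}\sum_i(s_i\zeta_i-\gamma/2)\one_I(X_i).
\]
Condition on the $X_i$. The sets $\{i:X_i\in I\}$ are initial segments of a single ordering of the indices. The supremum is therefore at most the maximum of a random walk started at zero with steps $s_i\zeta_i-\gamma/2$. For $a=\gamma/9$,
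\[
\E\exp\big(a(s_i\zeta_i-\gamma/2)\big)\le\exp(9a^2/2-a\gamma/2)=1.
\]
By the maximal inequality for nonnegative supermartingales, the maximum exceeds $x$ with probability at most $\exp(-ax)$. Its mean is at most $9/\gamma$, which proves \eqref{eq:chain}.

\paragraph{Step 2: monotone functions.}
For $x\in[-1,1]$, let $g_x=\one\{W^*>x\}-\one\{W>x\}$. Then $g=\int_{-1}^1g_x\,dx$ and $|g|=\int_{-1}^1|g_x|\,dx$. Since $\lambda g^2\ge\gamma|g|-\gamma^2/(4\lambda)$, the right-hand side of \eqref{eq:offset} is at most
\[
\frac{n\gamma^2}{4\lambda}+\int_{-1}^1\Big[Z(g_x)-\gamma\sum_i|g_x(X_i)|\Big]dx.
\]
Both $U^*=\{W^*>x\}$ and $U=\{W>x\}$ are upper sets of $V$, so one contains the other. Thus $g_x$ is $\one_{U^*\setminus U}$ or $-\one_{U\setminus U^*}$. For fixed $x$, the set $U^*$ is deterministic. As $U$ ranges over all upper sets, the sets $U^*\setminus U$ form a nested family containing $\emptyset$, and so do the sets $U\setminus U^*$. By \eqref{eq:chain}, the expected supremum of the integrand is at most $36/\gamma$.

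The resulting bound is $n\gamma^2/(4\lambda)+72/\gamma$. With $\gamma=2(\lambda/n)^{1/3}$, it equals $37(n/\lambda)^{1/3}$.

\paragraph{Step 3: finitely many values.}
If $V$ is finite, the right-hand side of \eqref{eq:offset} is at most
\[
\sum_{v\in V}\ \sup_{|a|\le2}\{aZ_v-\lambda a^2Q_v\},\qquad Z_v=Z(\one_{\{v\}}),\quad Q_v=Q(\{v\}).
\]
Fix $v$ and let $\mu=\E Q_v$. If $\mu=0$, the term vanishes almost surely. Otherwise, on $\{Q_v\ge\mu/2\}$ it is at most $Z_v^2/(2\lambda\mu)$, and $\E Z_v^2\le4\mu$. The complementary event has probability at most $4/\mu$ by Chebyshev's inequality. On that event $|Z_v|\le2\mu$, so the term is at most $4\mu$. Each term thus has mean at most $2/\lambda+16\le10/\lambda$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The case $R=0$ is trivial, so rescale $u$ to make $R=1$. Fix a policy, and let
\[
P_{i,t}=\sum_{s<t}u(v_{i,s},\epsilon_s)\one\{i\in N_s\}
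\]
be owner $i$'s net loss before period $t$.

\paragraph{The bounds $T^{3/4}/\sqrt n$ and $\sqrt{Td/n}$.}
Let $\Pi_t$ be the set of distributions over the schedules $e$ with $e^{t-1}=\epsilon^{t-1}$. Then $\Pi_{t+1}\subseteq\Pi_t$, and $\Pi_{t+1}$ is determined by $\mathcal F_t$. For $\pi\in\Pi_t$, put $W_t^\pi=\sum_e\pi(e)W_t^e$ and define
\[
Y_{i,t}(\pi)=P_{i,t}+W_t^\pi(v_{i,t})\one\{i\in N_t\}\in[-1,1],\qquad
\Psi_t=\min_{\pi\in\Pi_t}\sum_{i=1}^n\phi(Y_{i,t}(\pi)).
\]

Condition on $\mathcal F_t$ and fix $\pi\in\Pi_{t+1}$. Every $e$ in its support has $e^t=\epsilon^t$. For $i\in N_t$,
\[
\E[Y_{i,t+1}(\pi)\,|\,\mathcal F_t]=P_{i,t}+\sum_e\pi(e)\Big[u(v_{i,t},e_t)+\one\{i\in N_{t+1}\}K^e_{t+1}W^e_{t+1}(v_{i,t})\Big],
\]
which is at least $Y_{i,t}(\pi)$ by \eqref{eq:bellman}. For $i\notin N_t$, we have $Y_{i,t+1}(\pi)=Y_{i,t}(\pi)$. Since $\phi$ is convex and nondecreasing on $[-1,1]$,
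\[
\E\Big[\sum_i\phi(Y_{i,t+1}(\pi))\,\Big|\,\mathcal F_t\Big]\ge\sum_i\phi(Y_{i,t}(\pi))\ge\Psi_t.
\]
Now apply Lemma \ref{lem:onestep} conditionally to the owners in $N_{t+1}$, with $y_i=P_{i,t+1}$ and $\mathcal W=\{W_{t+1}^\pi:\pi\in\Pi_{t+1}\}$. These functions are nondecreasing by Lemma \ref{lem:posted}, and the other owners contribute constants. We obtain
\[
\E[\Psi_{t+1}\,|\,\mathcal F_t]\ge\Psi_t-\Xi.
\]
Since $\phi(y)\ge y$, the same lemma gives $\E\Psi_1\ge n\min_ew(e)-\Xi=\Cpost-\Xi$. Taking $\pi$ to be the point mass at the realized schedule gives $\Psi_T\le\tilde S+n\lambda$. Therefore
\[
\Cpost-S\le n\lambda+T\,\Xi\qquad\text{for all }0<\lambda\le1/2.
\]
The choice $\lambda=T^{3/4}/\sqrt n$ bounds the right-hand side by $38n\lambda$. The choice $\lambda=\sqrt{Td/n}$ bounds it by $11n\lambda$. If either choice exceeds $1/2$, the corresponding bound follows from the trivial inequality $\Cpost-S\le2n$.

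\paragraph{The bound $\sqrt{T\ln m/n}$.}
Take any $\lambda>0$. For a schedule $e$, define
\[
G_T^e=\exp(-\lambda u(\cdot,e_T)),\qquad G_t^e=\exp(-\lambda u(\cdot,e_t))\max\{1,K^e_{t+1}G^e_{t+1}\}.
\]
By conditional independence,
\[
\one\{\epsilon^{t-1}=e^{t-1}\}\exp\Big(-\lambda\sum_iP_{i,t}\Big)\prod_{i\in N_t}G_t^e(v_{i,t})
\]
is a supermartingale. Moreover, $\int G_1^e\,dK_1=\E\exp(-\lambda Y)$, where $Y\in[-1,1]$ is one owner's total net loss under $e$ when he stops as soon as the maximum above equals $1$. We have $\E Y\ge w(e)$. Hoeffding's lemma now yields
\[
\E\big[\one\{\epsilon^T=e\}\exp(-\lambda\tilde S)\big]\le\exp(-\lambda\Cpost+n\lambda^2/2).
\]
Sum over the at most $m^T$ schedules and apply Jensen's inequality. This gives $\Cpost-S\le n\lambda/2+(T\ln m)/\lambda$, whose infimum over $\lambda$ is $\sqrt{2nT\ln m}$.

These three bounds and the trivial bound prove the first statement. The second follows from \eqref{eq:IR}. \qed

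\section{Proofs of Lemma \ref{lem:flux} and Theorem \ref{thm:reports}}\label{app:reports}

\paragraph{Lemma \ref{lem:flux}.}
We use two inequalities, valid for all cell counts:
\begin{align}
\psi_j&\ge q(n_{j+1}-n_j)^+,\label{eq:I}\\
2\psi_j&\ge q(n_{j+1}-n_j)+\tfrac14\sqrt{qn_j}\,\one\{qn_j\ge1\}.\label{eq:II}
\end{align}
The first is Jensen's inequality. For the second, note that $2\psi_j=\E(B_j-A_j)+\E|B_j-A_j|$, so we may assume $qn_j\ge1$. Let $X=A_j-A_j'$, where $A'_j$ is an independent copy of $A_j$. The triangle inequality gives $\E|B_j-A_j|\ge\E|X|/2$. The variable $X$ is a sum of independent symmetric variables in $\{-1,0,1\}$, with variance $s^2=2q(1-q)n_j\ge qn_j\ge1$. Hence $\E X^4\le s^2+3s^4\le4s^4$. H\"older's inequality gives $\E|X|\ge s^3/(\E X^4)^{1/2}\ge s/2$, which proves \eqref{eq:II}.

With $z_j=(k+1)/2-j$, summation by parts gives
\begin{equation}\label{eq:parts}
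nk\Delta=\sum_{j=1}^kn_jz_j=\frac12\sum_{j<k}j(k-j)(n_j-n_{j+1}).
\end{equation}
Since $\Phi\ge0$, we may assume $\Delta<\Delta^*$. There are two cases.

\emph{(i) $n_j\ge\nu/2$ for all $j\le k/2$.} Then $qn_j\ge1$ for these $j$. Multiply \eqref{eq:II} by $j(k-j)\le k^2/4$ and sum over $j<k$. Using \eqref{eq:parts} and $\sum_{j\le k/2}j(k-j)\ge k^3/16$, we get
\[
\frac{k^2}2\Phi\ge-2qnk\Delta+\frac{k^3}{64}\sqrt{q\nu/2}.
\]
Thus $\Phi\ge4q\nu\big(k/(128\sqrt{2q\nu})-\Delta\big)\ge4q\nu(\Delta^*-\Delta)$.

\emph{(ii) $n_l<\nu/2$ for some $l\le k/2$.} Let $M_j=\max_{i\ge j}n_i$. This sequence is nonincreasing, and \eqref{eq:I} gives $n_j\le M_j\le n_j+\Phi/q$. In particular, $n_j\le\mu\equiv\nu/2+\Phi/q$ for all $j>k/2$.

The weights $z_j$ are positive on the first half of the cells and negative on the second half. On each half, their absolute values sum to $k^2/8$. Hence $\sum_{j>k/2}n_jz_j\ge-\mu k^2/8$. On the first half, both $M_j$ and $z_j$ are nonincreasing, so Chebyshev's sum inequality gives
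\[
\sum_{j\le k/2}n_jz_j\ge\frac k4\sum_{j\le k/2}M_j-\frac{k^2\Phi}{8q}\ge\frac k4\Big(n-\frac{\mu k}2\Big)-\frac{k^2\Phi}{8q}.
\]
Adding the two halves yields $nk\Delta\ge\frac{k^2}8(\nu-3\Phi/q)$. Thus $\Phi\ge\frac83q\nu(\frac18-\Delta)\ge\frac83q\nu(\Delta^*-\Delta)$. \qed

\paragraph{Theorem \ref{thm:reports}.}
Let $k$ be the largest even integer not exceeding
\[
\min\{\sqrt T,\ (d+2)/3,\ 1+\log_2m,\ n/4\},
\]
and let $q=\max\{k^2/(2T),\,2k/n\}$. Then $k\ge2$, $q\le1/2$, and $q\nu\ge2$. The gate template has $2^{k-1}\le m$ levels. If $d<\infty$, use its finite form, which has at most $3k-2\le d$ values. In either form $R\le T$.

Under the ratchet policy, \eqref{eq:drift} and Lemma \ref{lem:flux} give $\E\Delta_{r+1}\ge\E\Delta_r+(q/k^2)(\Delta^*-\E\Delta_r)$. Since $q/k^2\ge1/(2T)$,
\[
\E\Delta_r\ge\Delta^*\big[1-\exp(-r/(2T))\big].
\]
The expected average preference in period $2r+1$ is $1/2-\E\Delta_r$. In period $2r+2$ it is no larger. Indeed, given the owners' strips, opening gate $j$ changes the expected sum of preferences by $(A_j-B_j)q/(2k)<0$, and the other redraws leave it unchanged.

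Every period $t>T/2$ belongs to a round $r\ge T/8$. The social cost of the ratchet policy is therefore at most
\[
-\frac{nT}2-\frac{nT}2\big[1-\exp(-1/16)\big]\Delta^*.
\]
Since $k^3/(qn)=\min\{2Tk/n,\,k^2/2\}$, we have $\Delta^*\ge\frac1{200}\min\{1,\sqrt{Tk/n}\}$. Also, $k$ is at least a constant multiple of $\min\{\sqrt T,d,\ln m,n\}$, and if $n$ attains this minimum then $Tk/n$ is bounded below by a constant. Hence, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:ratchet}
S\le-nT/2-c_0\,nT\,\omega(n,T,d,m).
\end{equation}
In the $\eta$-version, \eqref{eq:flat} and Lemma \ref{lem:posted} give $\Cpost=-nT/2+O(\eta)$. Lemma \ref{lem:team} bounds $\Cthr$ by the right-hand side of \eqref{eq:ratchet} plus $O(\eta)$. For small $\eta$, the theorem follows with $c=c_0/2$. \qed

\section{Proof of Corollary \ref{cor:critical}}\label{app:critical}

Part (i) follows from Theorem \ref{thm:upper}. For part (ii), fix $\delta\in(0,1/2)$. Use the gate template on $[0,1]$ with $q=1/2$ and with $k$ the least even integer such that $k^3\ge n/\delta^5$. For large $n$, we have $q\delta\nu\ge1$ and $1/k\le\delta$.

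We claim that $\Phi<q\delta\nu$ implies $1/2-\Delta\le6\delta$. Let $l$ be the last cell with $n_l\ge2\delta\nu$; it exists because the mean count is $\nu$. By \eqref{eq:I}, $n_j\ge\delta\nu$ for all $j\le l$. Sum \eqref{eq:II} over $i\le j<l$ and use $qn_l>2\Phi$ to obtain
\[
qn_i\ge\tfrac14(l-i)\sqrt{q\delta\nu}\qquad(i<l).
\]
Summing over $i$ gives $qn\ge\frac18(l-1)^2\sqrt{q\delta\nu}$. Hence
\[
\Big(\frac{l-1}k\Big)^2\le8\sqrt{\frac{qn}{\delta k^3}}\le9\delta^2,
\]
so $l/k\le4\delta$. The cells after $l$ contain at most $2\delta n$ owners, and the claim follows.

A round with $\Phi\ge q\delta\nu$ contributes at least $\delta/(4k^2)$ to the drift in \eqref{eq:drift}. The drift is never negative, and $\Delta\le1/2$. The expected number of such rounds is therefore at most $2k^2/\delta=o(T)$. As in Appendix \ref{app:reports}, the expected average preference does not rise within a round. So the expected preference, averaged over owners and periods, is at most $6\delta+o(1)$.

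Now fix $\alpha\in(0,1)$ and relabel each preference $v$ as $v^\alpha$. This preserves Assumption \ref{as:fosd} and $R=T$. Every schedule has $w(e)=-T\alpha/(1+\alpha)$. By Jensen's inequality, the ratchet policy has social cost at most $nT[(6\delta+o(1))^\alpha-1]$. Pass to $\eta$-versions with $\eta$ small, and apply Lemmas \ref{lem:posted} and \ref{lem:team}. Since $\Cthr\ge-nR$ always holds, letting $n\to\infty$, then $\delta\to0$, then $\alpha\to0$ and taking a diagonal sequence proves (ii). \qed

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\paragraph{The template.}
Let $H=\lfloor(T-1)/5\rfloor$ and $D=T-H-1$. Then $H\ge\max\{4,T/7\}$ and $D\ge4H$. The first $H$ periods form the gate template on $[0,1]$ chosen in Appendix \ref{app:reports} for $(n,H,\infty,m)$. Choose pairwise disjoint nondegenerate intervals $I_e\subset[0,\eta]$, one for each $e\in\mathcal E^H$. The remaining periods are as follows.
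\begin{itemize}
\item In period $H+1$, the preference set is $[0,\eta]$. Each preference is uniform on $I_{\epsilon^H}$, whatever its previous value.
\item In period $H+2$, the preference set is $[0,2D+\eta]$. A preference is uniform on $[0,\eta]$ if its previous value was below the midpoint of $I_{\epsilon^H}$. Otherwise it is uniform on $[2D,2D+\eta]$.
\item In every later period, the preference set is $[0,\eta]$ and preferences are uniform on it.
\end{itemize}
Assumption \ref{as:fosd} holds, and $R\le3T$ for $\eta\le1$. Put $S_0=-n(H/2+1+D/2)$.

\paragraph{Threshold markets cost at least $S_0-O(\eta)$.}
Consider any policy in the template whose exits follow fixed upper sets $\mathcal X_{i,t}$. Call owner $i$ \emph{aligned} with $e\in\mathcal E^H$ if $\mathcal X_{i,H+1}$ neither contains $I_e$ nor is disjoint from it. Each owner is aligned with at most one $e$. Let $e^*$ have the most aligned owners. Then every other $e$ has at most $n/2$. Let $\varpi=\Pr(\epsilon^H\ne e^*)$.

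Condition on the first $H$ periods, and consider one owner's expected net loss from period $H+1$ on. It is zero if he has already left. Otherwise, period $H+1$ contributes at least $-1$. The remaining $D$ periods contribute at least $-D$ if he stays from the lower half of $I_{\epsilon^H}$, and at least $D$ if he stays from the upper half. His expected net loss is therefore at least $-1-D/2$. If he is not aligned with $\epsilon^H$, he makes the same exit decision on both halves, so it is at least $-1$. The expected cost of the periods after $H$ is thus at least
\begin{equation}\label{eq:tail}
-n(1+D/2)+\varpi\,nD/4.
\end{equation}

For the first $H$ periods, generate preferences by applying the quantile functions of the kernels to independent uniform variables. Let $\tilde S^*$ be the cost that these same variables would produce under $e^*$ with no exit. Then $\tilde S^*\le0$ and $\E\tilde S^*=-nH/2$. On $\{\epsilon^H=e^*\}$, the actual cost is at least $\tilde S^*$, because exits only remove nonpositive terms. On the complement, it is at least $-nH\ge\tilde S^*-nH$. The expected cost of the first $H$ periods is thus at least
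\begin{equation}\label{eq:head}
-nH/2-\varpi\,nH.
\end{equation}
Since $D\ge4H$, the sum of \eqref{eq:tail} and \eqref{eq:head} is at least $S_0$. By \eqref{eq:IR}, the $\eta$-version has $\Cthr\ge S_0-O(\eta)$.

\paragraph{A cheaper market.}
Work in the $\eta$-version. For the first $H$ periods, run the market of Lemma \ref{lem:team} for the $H$-period environment, and recommend that everyone stay at the end of period $H$.

Given $\epsilon^H$, the preferences in period $H+1$ are independent of all earlier preferences. The remaining periods therefore form an environment of their own. In it, run the optimal posted market from the proof of Lemma \ref{lem:posted}. Its exit prices depend on $\epsilon^H$ and are paid through $\theta$.

This second phase gives each owner an optimal expected payoff of zero, whatever happened earlier. It therefore leaves the incentives of the first phase unchanged, and the combined market is DIC and IR.

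By \eqref{eq:ratchet}, the first phase costs at most $-nH/2-c_0\,nH\,\omega(n,H,\infty,m)+O(\eta)$. The second phase costs at most $-n(1+D/2)+O(\eta)$, because one available stopping rule is to leave from the upper half of $I_{\epsilon^H}$ and otherwise stay to the end. Hence
\[
\Cthr-\Copt\ge c_0\,nH\,\omega(n,H,\infty,m)-O(\eta).
\]
Finally, $H\ge T/7$ gives $\omega(n,H,\infty,m)\ge7^{-3/4}\omega(n,T,\infty,m)$, and $R\le3T+O(\eta)$. Taking $\eta$ small completes the proof. \qed

\end{document}
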